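# The Computational Limits of Sliding-Window Fairness in Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless Multi-Armed Bandits (RMAB) are hard to solve exactly, but large instances are easy to solve approximately. With a budget proportional to the number $N$ of arms, and under standard conditions, efficient policies lose only $O(N^{-1/2})$ per activation. In this paper, we show that this guarantee does not survive the fairness requirement of Li and Varakantham, under which every arm is activated at least $\eta$ times in every $L$ consecutive epochs.

We assume that one action changes an arm's total reward by a bounded amount, and that fairness leaves a constant fraction of the budget free. For large budgets, we give an always-fair policy that loses at most $\varepsilon$ per activation and runs in time $(2L/\eta)^{O(1/\varepsilon)}$ times a polynomial. For general finite-state arms, this exponent is optimal up to a constant under the randomized Exponential Time Hypothesis. For a fixed integer ratio $L/\eta\ge2$, the best loss attainable in polynomial time is therefore $\Theta(1/\log N)$.

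The obstruction is already present in the original model with partially observed two-state arms. When $\eta$ is part of the input, Whittle's relaxation of that model is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy for it has loss $O(N^{-c})$ for any $c>0$.

## 1 Introduction

A health program that can contact $k$ of its $N$ beneficiaries each day must decide whom to contact while everyone's condition keeps changing. RMAB is the standard model for this task [Whittle, 1988; Mate et al., 2020]. Exact planning is PSPACE-hard [Papadimitriou and Tsitsiklis, 1999], but the difficulty fades in large populations. If the budget is imposed only in expectation, the problem becomes a small linear program. Its solution can be rounded at a loss that vanishes as $N$ grows [Hu and Frazier, 2017], and this loss is $O(N^{-1/2})$ per arm in many settings [Brown and Smith, 2020; Hong et al., 2023; Zhang et al., 2025].

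Reward-maximizing policies may ignore some beneficiaries forever. Li and Varakantham [2022] therefore require at least $\eta$ activations of each arm in every window of length $L$, and look for a method that remains both scalable and optimal. Their algorithm follows the ordinary Whittle index and overrides it when a quota is about to be missed.

Later work has taken several routes. Herlihy et al. [2023] argue that time-indexed guarantees cannot be folded into the index, and use probability floors instead. Zamir and Hou [2026] obtain a fluid-limit optimality result for individual constraints that hold in expectation. Mao and Perrault [2025] add service windows to the state of each arm and schedule with an integer program. Hosseini et al. [2026] study regret under exact window constraints in linear bandits.

These results leave open whether large RMAB instances remain easy under window fairness. Storing the last $L$ actions in the state takes exponentially many states, but that alone does not prove hardness. Known hardness results do not settle the question either. The reduction of Papadimitriou and Tsitsiklis exploits competition between arms, which the relaxation removes. The hardness of pinwheel scheduling [Kleinberg and Mishra, 2026; Fotakis et al., 2026] concerns feasibility with unequal windows. Here all arms share one window, and round robin is feasible.

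**Contributions:** We measure loss per activation. The results use two parameters defined in Section 2: the *influence* $\tau$ of one action, and the fraction $\delta$ of the budget that fairness leaves free.

- We give an always-fair policy with loss $O\big(\frac{\tau}{\delta}\big(\frac1m+\sqrt{\log(NT)/k}\big)\big)$ over $T$ epochs, for any integer $m\ge1$. It runs in time $(2L/\eta)^{O(m)}$ times a polynomial and does not require indexability (Theorem 1).
- For general finite-state arms, constant $\delta$ and integer $L/\eta\ge2$, we prove that this trade-off is optimal up to the constant in the exponent, assuming the randomized Exponential Time Hypothesis (Theorem 2). With these parameters fixed, fairness changes the polynomial-time loss from $O(N^{-1/2})$ to $\Theta(1/\log N)$.
- We prove that even the relaxation is NP-hard in the model of Li and Varakantham itself, with time-homogeneous two-state arms, a constant budget and one common window (Theorem 3). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method, index-based or otherwise, converges there at a polynomial rate.

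The hard instances have growing $\eta$. This is necessary, since Theorem 1 gives loss $\tilde O(k^{-1/2})$ in polynomial time when $\eta$, $\tau$ and $\delta$ are fixed.

## 2 Problem Description

There are $N\ge2$ independent arms. Arm $i$ is a finite Markov Decision Process (MDP) with a given initial state, rewards $r_i(s)\in[0,1]$ and transitions $P_i(\cdot\mid s,a)$, where $a=1$ is active and $a=0$ is passive. A binary sequence of length $T$ is *fair* if every $L$ consecutive entries contain at least $\eta\ge1$ ones. For $L\le T$ and $\beta\in(0,1]$, the problem is

$$
\begin{aligned}
\text{maximize}\quad & J(\pi)=\mathbb E_\pi\sum_{t=1}^T\beta^{t-1}\sum_{i=1}^N r_i(s^i_t)\\
\text{subject to}\quad & \textstyle\sum_i a^i_t=k\ \text{ for all } t,\qquad (a^i_t)_{t\le T}\text{ is fair for all } i .
\end{aligned}\tag{1}
$$

Both constraints must hold with probability one. Let OPT be the optimal value, and let $B=k\sum_{t\le T}\beta^{t-1}$ be the discounted number of activations. The *gap* of a feasible policy is $(\mathrm{OPT}-J(\pi))/B$.

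**Two-state arms.** In the model of Mate et al. [2020] and Li and Varakantham [2022], an arm has a hidden state in $\{0,1\}$. The reward equals this state, which is revealed only upon activation. From state $s$, the arm moves to state 1 with probability $P^a_{s,1}$ if active and $P^p_{s,1}$ if passive. This is an MDP whose state and reward are the belief $\omega$ that the hidden state is 1. Only $O(T)$ beliefs are reachable.

**Definition 1.** An instance has *slack* $\delta>0$ if $N\eta/L\le(1-\delta)k$.

Serving $n$ arms in cyclic order is fair whenever every window contains at least $n\eta$ services. In particular, round robin is feasible for every instance with slack.

**Definition 2.** An arm has *influence* $\tau$ if there is a function $d(s,\hat s)\in[0,\infty]$, with $d(s,s)=0$, that has the following property. Whenever $d(s,\hat s)<\infty$, each pair of actions $a,\hat a$ admits a coupling $(s',\hat s')$ of $P(\cdot\mid s,a)$ and $P(\cdot\mid\hat s,\hat a)$ with

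$$|r(s)-r(\hat s)|+\mathbb E\,d(s',\hat s')\le d(s,\hat s)+\tau\,\mathbb 1\{a\ne\hat a\}.\tag{2}$$

This is a variant of the bisimulation metrics of Ferns et al. [2004]. It says that changing one action costs at most $\tau$ in total. A two-state arm has influence $1/(1-\chi)$ whenever $\chi=\max\{|P^p_{1,1}-P^p_{0,1}|,|P^a_{1,1}-P^a_{0,1}|\}<1$ (Lemma 1).

**Computation.** An instance lists its arms and their couplings using rational numbers, and gives $T$ in unary. We write $|I|$ for its length. A policy is a randomized online algorithm that may sample from explicit rational distributions. Its running time is the total over all epochs.

The randomized Exponential Time Hypothesis (rETH) states that, for some $s_0>0$, no bounded-error algorithm decides 3-SAT with $M$ clauses in time $O(2^{s_0M})$. This form is equivalent to the usual one by the sparsification lemma [Impagliazzo et al., 2001].

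## 3 Background: Whittle's Relaxation

The finite-horizon form of Whittle's relaxation replaces the budget in (1) by $\mathbb E\sum_i a^i_t=k$ for each $t$. We keep fairness as a hard constraint and call the relaxed value REL. Thus $\mathrm{OPT}\le\mathrm{REL}$.

Without fairness, the relaxation is a linear program of polynomial size, solved by independent single-arm policies. Hong et al. [2023] round such policies by running them on simulated *virtual* arms and copying the virtual actions as far as the budget allows. The number of active virtual arms has mean $k$ and standard deviation at most $\sqrt k$. Lemma 2 therefore gives gap at most $\tau/\sqrt k$ in polynomial time. This is the benchmark for what follows.

## 4 The Complexity of Fairness in RMAB

### 4.1 An Approximation Scheme

Fix an integer $m\ge1$ and put

$$q=\lceil\eta/m\rceil,\quad h=\lfloor\eta/q\rfloor,\quad \varepsilon_0=\frac{3(q-1)}{\eta}<\frac3m,\quad \gamma=\sqrt{\frac{2\ln(NT^2)}{k}},\quad \theta=\frac{\varepsilon_0+\gamma}{\delta}.$$

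For a binary sequence $x$, let $A(t)=x_1+\dots+x_t$. Call $x$ *coarsely fair* if

$$\lfloor A(u+L)/q\rfloor-\lfloor A(u)/q\rfloor\ge h\qquad\text{for all }u\in\{0,q,2q,\dots\}\text{ with }u+L\le T.\tag{3}$$

Condition (3) can be checked with little memory, in the manner of the window counters of Ben Basat et al. [2016]. McMahan and Zhu [2024] use a related rounding of the constraint state for cumulative costs.

To *repair* $x$, set $\Delta=\min\{3(q-1),L-\eta\}$ and draw $\xi$ uniformly modulo $L-\eta$. Change the $j$-th zero of $x$ to a one whenever $(j+\xi)\bmod(L-\eta)<\Delta$. This can be done online.

Algorithm 1 also keeps a complete feasible schedule in reserve, an idea borrowed from model predictive shielding [Bastani, 2021].

> **Algorithm 1: Coarse Window Planning**
>
> 1. Set the reserve schedule to round robin. If $\theta>1$, follow it throughout.
> 2. Solve the relaxation with (3) in place of fairness. Start one virtual arm per real arm under the resulting policies, and denote its actions by $x^i$.
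> 3. Choose each arm's *proposal* $z^i$ independently. With probability $1-\theta$, it is the repair of $x^i$. Otherwise it is an $L$-periodic sequence with $\eta$ ones per period and a uniform shift.
> 4. For $t=1,\dots,T$:
>    - (a) Draw $x_t$ and form $z_t$. Complete $z_1,\dots,z_t$ to a full schedule by a fresh simulation of the virtual arms.
>    - (b) Test whether this schedule uses at most $k$ activations in every epoch. If this test and all earlier tests pass, make it the reserve schedule.
>    - (c) Activate the arms listed for epoch $t$ in the reserve schedule. Add arbitrary arms until exactly $k$ are active.
>    - (d) Observe each real transition. Draw the virtual transition conditionally on it, using the coupling in (2).

**Theorem 1.** *On every instance with influence $\tau$ and slack $\delta$, Algorithm 1 satisfies both constraints in (1) with probability one. It runs in time $(2L/\eta)^{O(m)}\,\mathrm{poly}(|I|)$, and*

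$$\frac{\mathrm{REL}-J}{B}\le\frac{5\tau}{\delta}\left(\frac3m+\sqrt{\frac{2\ln(NT^2)}{k}}\right).$$

*The term $3/m$ can be dropped if $m\ge\eta$.*

*Proof Sketch.* Every fair sequence is coarsely fair, so the program in step 2 has value at least REL. Repair restores exact fairness and spreads its extra activations evenly in expectation. The periodic arms free enough budget to absorb both the repairs and the random fluctuations. The detailed proof is in Appendix A. ∎

Thus gap $\varepsilon\le1$ is attainable in time $(2L/\eta)^{O(\lceil\tau/(\delta\varepsilon)\rceil)}\mathrm{poly}(|I|)$ once $k$ exceeds a constant multiple of $(\tau/(\delta\varepsilon))^2\ln(NT)$.

### 4.2 A Matching Lower Bound

The next result shows that the exponential term is needed, even in very large populations.

**Theorem 2.** *Assume rETH. There is an absolute constant $c>0$ such that the following holds for all integers $D\ge2$ and $\tau\ge1$. No policy that takes $\varepsilon$ as input and runs in time $D^{c\tau/\varepsilon}\,\mathrm{poly}(|I|)$ has gap at most $\varepsilon$ on all instances with $L/\eta=D$, influence $\tau$ and slack $1/3$.*

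*This remains true if the guarantee is required only when $k\ge K(T+1/\varepsilon)$, for any fixed function $K(x)=2^{o(x)}$.*

*Proof Sketch.* The fairness window can store information. An arm pays a reward only if its activations in one window spell out a proposed solution of a formula. The arm then draws a random test and applies it to the next window. Fairness forces the second window to repeat the first, so the planner is committed before the test is known. The detailed proof is in Appendix B. ∎

**Corollary 1.** *Fix integers $D\ge2$ and $\tau\ge1$. Consider instances with $L/\eta=D$, influence $\tau$, slack $1/3$, $T\le N$, and at most $N$ states per arm. Some polynomial-time policy has gap $O(1/\log N)$ on these instances. Under rETH, none has gap $o(1/\log N)$.*

This limit is computational. With $m=\eta$, Theorem 1 shows that rounding the relaxation gives gap $\tilde O(N^{-1/2})$ on the same instances, if exponential time is allowed.

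### 4.3 Two-State Arms

The arms in Theorem 2 have many states. A two-state arm has only four transition probabilities, so one might expect a compact index to handle fairness for such arms. We now show that the relaxation remains hard.

Call an instance of (1) *basic* if all its arms are time-homogeneous two-state arms and the following conditions hold:

- activation never hurts: $P^a_{s,1}\ge P^p_{s,1}$ for $s=0,1$;
- correlations are nonnegative: $P^a_{1,1}\ge P^a_{0,1}$ and $P^p_{1,1}\ge P^p_{0,1}$;
- the instance has influence $11$ and slack $1/2$, and $k\ge N/2$.

**Theorem 3.** *Given a 3-CNF formula with $M$ clauses, $M$ sufficiently large, and an even integer $n\ge2$, one can construct a basic instance and a number $J^*$ in time $\mathrm{poly}(M,n)$. The instance has $T=O(M^{12})$ and $n\le N\le2nT$, and:*

1. *If the formula is satisfiable, then $\mathrm{OPT}\ge J^*$.*
2. *If it is not, then $\mathrm{REL}\le J^*-B/(5000\,T^6)$.*

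*Proof Sketch.* There are three kinds of arms. *Clock* arms strongly prefer fixed periodic schedules. Together with *filler* arms, they leave a prescribed, time-varying share of the constant budget to $n$ identical *tape* arms. In many windows this share is exactly what fairness requires, which turns those windows into linear equations for every tape arm. Tape arms also earn a small bonus for consecutive activations. They can collect the full bonus and satisfy the equations only if the formula is satisfiable. The detailed proof is in Appendix C. ∎

**Corollary 2.** *For basic instances:*

1. *It is NP-hard to compute REL to within $B/(15000\,T^6)$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has gap $O(N^{-c})$ for any $c>0$, even when $T\le N$.*
3. *When $T\le(\log N)^{13}$, some polynomial-time policy has gap $O(\log\log N/\log N)$. Under rETH, none has gap $o((\log N)^{-72})$.*

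## 5 Conclusion

Sliding-window fairness moves the hardness of RMAB into the relaxation, where a large population cannot remove it. For finite-state arms with bounded influence, constant slack and a large budget, we determined the trade-off between time and accuracy under rETH, up to the constant in the exponent. For two-state arms, we ruled out polynomial rates of convergence unless $\mathrm{NP}\subseteq\mathrm{BPP}$, but we did not determine the exact power of $\log N$. Our algorithm gives no useful guarantee when the budget is small or fairness consumes almost all of it.

## References

- O. Bastani. Safe reinforcement learning with nonlinear dynamics via model predictive shielding. *ACC*, 2021.
- R. Ben Basat, G. Einziger, R. Friedman, Y. Kassner. Efficient summing over sliding windows. *SWAT*, 2016.
- D. Brown, J. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 2020.
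- N. Ferns, P. Panangaden, D. Precup. Metrics for finite Markov decision processes. *UAI*, 2004.
- D. Fotakis et al. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.
- C. Herlihy, A. Prins, A. Srinivasan, J. Dickerson. Planning to fairly allocate: probabilistic fairness in the restless bandit setting. *KDD*, 2023.
- Y. Hong, Q. Xie, Y. Chen, W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. *NeurIPS*, 2023.
- S. M. H. Hosseini, Y. Abbasi-Yadkori, S. Vakili. Linear bandits under exact sliding-window constraints. arXiv:2610.08745, 2026.
- W. Hu, P. Frazier. An asymptotically optimal index policy for finite-horizon restless bandits. arXiv:1707.00205, 2017.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- R. Kleinberg, A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.
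- D. Li, P. Varakantham. Efficient resource allocation with fairness constraints in restless multi-armed bandits. *UAI*, 2022.
- Y. Mao, A. Perrault. Optimizing urban service allocation with time-constrained restless bandits. arXiv:2502.00045, 2025.
- A. Mate, J. Killian, H. Xu, A. Perrault, M. Tambe. Collapsing bandits and their application to public health interventions. *NeurIPS*, 2020.
- J. McMahan, X. Zhu. Anytime-constrained reinforcement learning. *AISTATS*, 2024.
- C. Papadimitriou, J. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 1999.
- T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
- J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *JACM*, 1980.
- P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 1988.
- N. Zamir, I-H. Hou. Restless bandits with individual penalty constraints: near-optimal indices and deep reinforcement learning. arXiv:2604.04101, 2026.
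- X. Zhang, Y. Hong, W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.

## Appendix A: Proof of Theorem 1

### A.1 Influence Lemmas

**Lemma 1.** *If a two-state arm has $\chi<1$ and its reachable beliefs lie in an interval of length $\ell$, then it has influence $\ell/(1-\chi)$.*

*Proof.* Take $d(\omega,\hat\omega)=|\omega-\hat\omega|/(1-\chi)$. If both copies are passive, the difference in beliefs shrinks by a factor of at most $\chi$. If both are active, couple the observations so that they differ with probability $|\omega-\hat\omega|$. The next beliefs then differ by at most $\chi|\omega-\hat\omega|$ in expectation. In both cases (2) follows from $1+\chi/(1-\chi)=1/(1-\chi)$. If the actions differ, the next value of $d$ is at most $\ell/(1-\chi)$. ∎

**Lemma 2.** *Let a real and a virtual copy of an arm start in the same state. Suppose they receive non-anticipating actions $a_t$ and $x_t$ and evolve under the couplings in (2). Then their expected discounted rewards differ by at most $\tau\sum_t\beta^{t-1}\Pr(a_t\ne x_t)$.*

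*Proof.* Let $d_t=\mathbb E\,d(s_t,\hat s_t)$, so $d_1=0$. By (2) and $\beta\le1$,

$$\mathbb E|r(s_t)-r(\hat s_t)|+\beta d_{t+1}\le d_t+\tau\Pr(a_t\ne x_t).$$

Multiply by $\beta^{t-1}$ and sum over $t$. ∎

### A.2 Coarse Windows

**Lemma 3.** *(a) Every fair sequence is coarsely fair. (b) The repair of a coarsely fair sequence is fair for every $\xi$. (c) Given the current epoch, (3) can be checked online with at most $q(6eL/\eta)^m$ memory states.*

*Proof.* (a) Fairness gives $A(u+L)\ge A(u)+\eta\ge A(u)+hq$, which implies (3).

(b) Condition (3) gives $A(u+L)-A(u)\ge hq-(q-1)\ge\eta-2(q-1)$. Any window is obtained by moving one of these windows at most $q-1$ epochs to the right. Hence every window has at least $\eta-3(q-1)$ ones.

A window with fewer than $\eta$ ones contains more than $L-\eta$ consecutively numbered zeros, so at least $\Delta$ of them are changed. This suffices if $\Delta=3(q-1)$. Otherwise $\Delta=L-\eta$ and every zero is changed.

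(c) Mark every $q$-th one, and split time into blocks of $q$ epochs. Each block contains at most one mark. The left side of (3) is the number of marks in $(u,u+L]$.

Store $A(t)\bmod q$ and the blocks containing the last $h$ marks. Discard any block that no longer meets the last $L$ epochs. At time $u+L$, condition (3) holds exactly when $h$ blocks are stored.

At most $3L/q$ blocks meet a window, and $\eta/(2q)\le h\le m$. The number of possible stored sets is therefore at most $(3eL/(qh))^h\le(6eL/\eta)^m$. ∎

### A.3 Analysis of Algorithm 1

**The linear program.** Add the memory from Lemma 3(c) to each arm's state, and forbid actions that cause (3) to fail. The variables are the probabilities of the state-action pairs of each arm at each epoch. The constraints are flow conservation and an expected load of $k$ in every epoch. This program can be solved within the claimed time, and the remaining steps take polynomial time given its solution.

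By Lemma 3(a), the marginals of any policy for the relaxed problem are feasible. The program's value is thus at least REL. An optimal solution defines independent Markov policies that attain this value and are coarsely fair with probability one.

In step 4(d), each virtual transition has the correct law given the entire past, independently across arms. So the virtual arms are independent and follow these policies, whatever real actions are taken. By Lemma 3(b), every proposal $z^i$ is fair.

**Feasibility.** Every reserve schedule is fair and uses at most $k$ activations per epoch. A new reserve schedule agrees with its predecessor on all earlier epochs. The executed schedule therefore contains every activation of the final reserve schedule, so it is fair. It uses exactly $k$ activations per epoch by construction.

**The tests rarely fail.** Assume $\theta\le1$, and write $|\cdot|$ for the $\ell_1$ norm across arms. Each virtual zero is repaired with probability $\Delta/(L-\eta)$. Since $k/N\ge\eta/L$, repairing every arm would add an expected load of

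$$\frac{(N-k)\Delta}{L-\eta}\le\frac{N\Delta}{L}\le\varepsilon_0k$$

per epoch. Consequently

$$(1-\theta)k\le\mathbb E|z_t|\le(1-\theta)(1+\varepsilon_0)k+\theta(1-\delta)k\le(1-\gamma)k.$$

The entries of $z_t$ are independent. The Chernoff bound gives

$$\Pr(|z_t|>k)\le\big(e^{\gamma}(1-\gamma)\big)^k\le e^{-\gamma^2k/2}=\frac1{NT^2}.$$

Each schedule formed in step 4(a) has the same unconditional law as $z$. A union bound over $T$ tests and $T$ epochs shows that some test fails with probability at most $1/N$.

**Reward.** We have $\mathbb E|z_t-x_t|\le\varepsilon_0k+2\theta k$. If no test fails, $a_t$ differs from $z_t$ in $(k-|z_t|)_+$ places. The variance of $|z_t|$ is at most $k$, so

$$\mathbb E|a_t-z_t|\le\theta k+\sqrt k+N\cdot\tfrac1N\le(\theta+2\gamma)k.$$

Thus $\mathbb E|a_t-x_t|\le(\varepsilon_0+3\theta+2\gamma)k\le5\theta k$. This bound also holds when $\theta>1$, because $\mathbb E|a_t-x_t|\le2k$ always. Lemma 2 now gives $\mathrm{REL}-J\le5\tau\theta B$. Finally, $m\ge\eta$ gives $q=1$ and $\varepsilon_0=0$. ∎

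## Appendix B: Proofs of Theorem 2 and Corollary 1

**A test for the formula.** Take a formula with $M$ clauses of three literals. A *witness* $y\in\{0,1\}^{3M}$ assigns a truth value to each occurrence of a literal.

For occurrence $j$, let $j'$ be the first occurrence of the same variable. Put $e_j(y)=y_j-y_{j'}$ if the two literals have the same sign, and $e_j(y)=y_j+y_{j'}-1$ otherwise. The formula is satisfiable exactly when some $y$ has a one in each clause and has all $e_j(y)=0$.

Choose a prime $p\in[12M,24M]$ and form the standard fingerprint [Schwartz, 1980]

$$F_y(\zeta)=\sum_{j=1}^{3M}e_j(y)\zeta^j\in\mathbb F_p .$$

If some $e_j(y)\neq0$, then $F_y(\zeta)=0$ with probability at most $1/4$ for uniform $\zeta$. For fixed $\zeta$, the value is affine in $y$, so it can be computed in one pass with one register.

**Encoding.** For $v\in\{1,\dots,D\}$, codeword $v$ has length $2D$ and has ones exactly at positions $v$ and $2D+1-v$. We use $2^b$ of the codewords to represent $b=\lfloor\log_2D\rfloor$ bits each. After padding, a witness becomes a word with $\eta=2\lceil3M/b\rceil$ ones and length $L=D\eta$. Take $M$ large enough that $\tau\le L$, and set $T=4L$ and $\beta=1$.

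**Verifier arms.** A verifier with offset $\phi\in\{0,\dots,2D-1\}$ waits for $\phi$ epochs and then proceeds as follows.

1. It reads its next $L$ actions and checks that they encode a witness with a one in each clause.
2. It draws $\zeta\in\mathbb F_p$ uniformly.
3. It reads its next $L$ actions and checks that they encode a witness $y'$ with $F_{y'}(\zeta)=0$.
4. If all checks pass, it pays 1 in each of the next $\tau$ epochs. It pays nothing at other times.

The state holds the epoch, $\zeta$, one register, a position in the current codeword and two flags. A verifier is thus a time-homogeneous MDP with $\mathrm{poly}(M,D)$ states.

To check its influence, let $d=\infty$ for states with different epochs or different $\zeta$. For other distinct states, let $d$ be the number of payment epochs remaining. Coupling the two draws of $\zeta$ identically gives (2).

Suppose a fair action sequence consists of codewords in both steps 1 and 3. Each of the two words has exactly $\eta$ ones. Fairness then says that every prefix of the second word has at least as many ones as the corresponding prefix of the first. The counts agree at codeword boundaries. So corresponding codewords $v$ and $v'$ satisfy both $v'\le v$ and $2D+1-v'\le2D+1-v$, which gives $v'=v$.

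Hence $y'$ was fixed before $\zeta$ was drawn. If the formula is unsatisfiable, each verifier pays with probability at most $1/4$.

**The population.** Use $n$ verifiers for each offset and $6Dn$ idle arms with zero reward. Let $k=12n$. Then $N=8Dn$ and $N\eta/L=2k/3$, so the slack is $1/3$.

If the formula is satisfiable, let each verifier follow the periodic extension of a valid encoding, shifted by its offset. Any $2D$ consecutive positions contain at most four ones, so at most $4n$ verifiers are active at once. Give the remaining $8n$ to $12n$ activations to the idle arms in cyclic order. This schedule is feasible.

Thus $\mathrm{OPT}=V:=2Dn\tau$ for a satisfiable formula, and $\mathrm{OPT}\le V/4$ otherwise. Also $V/B=\tau/(24\eta)$. Put $\varepsilon=\tau/(96\eta)$. A policy with gap $\varepsilon$ earns at least $3V/4$ in the satisfiable case. The total reward lies in $[0,V]$, so a constant number of simulations decides the formula with bounded error.

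**Running time.** Since $\log_2D\le2b$, we have $D^{c\tau/\varepsilon}=D^{96c\eta}=O_D(2^{1152cM})$. Take $c=s_0/2304$, which makes this $O_D(2^{s_0M/2})$. Take $n=2^{\lceil aM\rceil}$, with $a>0$ so small that the policy's polynomial factor and the cost of simulation are together $O(2^{s_0M/4})$. Since $T+1/\varepsilon=O_D(M)$, we have $k\ge K(T+1/\varepsilon)$ for large $M$. This contradicts rETH and proves Theorem 2. ∎

*Proof of Corollary 1.* For the upper bound, use Theorem 1 with $m=\lceil\log_2N\rceil$, noting that $k\ge N/D$. For the lower bound, use the instances above. They have $\log N=\Theta(M)$, so a gap of $o(1/\log N)$ is eventually below $\varepsilon=\Theta(1/M)$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 2

### C.1 From Formulas to Equations

We first convert the formula into equations $s_1+s_2+s_3+s_4=0$ in variables with values $\pm1$, where a variable may be repeated. This is the usual route through not-all-equal satisfiability [Schaefer, 1978].

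The equation $s+s+\bar s+\bar s=0$ expresses negation. An equation $s_1+s_2+s_3+u=0$ with a fresh variable $u$ says that $s_1,s_2,s_3$ are not all equal. Introduce one global variable $f_0$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take a fresh $v$ and require that neither $(\ell_1,\ell_2,v)$ nor $(\bar v,\ell_3,f_0)$ is constant.

Solutions are closed under global negation, so we may assume $f_0=-1$. The two requirements can then be met exactly when some literal of the clause is $+1$. From now on, $M$ denotes the number of equations, which is within a constant factor of the number of clauses.

### C.2 The Tape Lemma

Let $\alpha$ be a sequence with values in $\{0,\frac12,1\}$. A window of length $L$ is *tight* if $\alpha$ sums to $\eta$ on it. A binary sequence *conforms* to $\alpha$ if:

- (i) it equals $\alpha$ wherever $\alpha\in\{0,1\}$;
- (ii) it does not change between adjacent epochs at which $\alpha=\frac12$;
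- (iii) it has exactly $\eta$ ones in every tight window.

**Lemma 4.** *One can construct in polynomial time $R=O(M^2)$ words over $\{0,\frac12,1\}$ of a common length $w=O(M^3)$. Each has sum $\eta=w/2$, where $\eta$ is even and $\eta\ge256MR$, and the last word is binary. Pad each word with zeros to any common length $L\ge w$, and let $\alpha$ be the concatenation of these rows. Then:*

- *(a) If the equations are solvable, $\alpha$ is the average of two fair sequences that conform to it.*
- *(b) If some sequence conforms to $\alpha$, the equations are solvable.*

*Proof.* **Rows.** Write $*$ for $\frac12$. A word has the form $G_0C_1G_1\cdots C_{8M}G_{8M}$.

Each *cell* $C_j$ is $1100$, $1{*}{*}0$ or ${*}{*}{*}{*}$, and is said to have weight 0, 1 or 2 respectively. Every cell has sum 2. A sequence satisfying (i) and (ii) has $2+\text{weight}\times\text{sign}$ ones in a cell. Here the sign is $+1$ if the stars are ones and $-1$ if they are zeros.

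Each *buffer* $G_j$ has length $64R$ and consists of ones followed by zeros. It initially has $32R$ ones. This gives the stated properties of $w$ and $\eta$.

**Moves.** Each row arises from the previous one by a *move* on at most eight adjacent cells $C_i,\dots,C_j$. The move changes their weights, increases the number of ones in $G_{i-1}$ by 32, and decreases the number in $G_j$ by 32. With fewer than $R$ moves, no buffer overflows or runs out.

A choice of signs in all rows is *conservative* if every move preserves the signs of the other cells and preserves $\sum\text{weight}\times\text{sign}$ over $C_i,\dots,C_j$.

For two consecutive rows, let $P(x)$ be the sum of the first $x$ entries of the later row minus the corresponding sum for the earlier row. If the earlier row has sum $\eta$, then the window ending at position $x$ of the later row has sum $\eta+P(x)$.

*Conforming sequences have conservative signs.* Let $S$ be the stretch from $G_{i-1}$ through $G_j$. For $\alpha$, we have $P(x)=0$ at both ends of $S$ and everywhere outside it. These windows are tight, as is each row. By (iii), a conforming sequence also has $P(x)=0$ at these positions. It therefore repeats itself outside $S$ and keeps its number of ones inside $S$. The changes in the two buffers cancel, so the signs are conservative.

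*Conservative signs give a fair sequence, provided the first row has $\eta$ ones.* In this case every row has $\eta$ ones. The function $P$ is zero before $S$ and rises to 32 inside $G_{i-1}$. The moved cells occupy at most 32 positions, so $P$ stays nonnegative across them. By conservation it equals 32 again at the start of $G_j$, where it falls to zero and then remains zero. Thus $P\ge0$ throughout.

**The program.** We use four moves, described by their weights.

| Move | Weights | Effect of conservation |
|---|---|---|
| split | $(2,0)\to(1,1)$ | both new signs equal the old sign |
| merge | $(1,1)\to(2,0)$ or $(0,2)$ | the two signs must agree, and the sign is kept |
| cross | $(1,2)\to(2,1)$ | the two signs exchange places |
| test | $(2,0,2,0,2,0,2,0)\to(0,\dots,0)$ | the four signs must sum to zero |

The effect of a cross follows because $s+2s'$ determines both $s$ and $s'$.

A *register* is a pair of cells with weights $(2,0)$. The signs of two adjacent registers are exchanged by the moves

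$$2020\to1120\to1210\to2110\to2020.$$

They are required to be equal, and left unchanged, by the moves

$$2020\to1120\to1111\to1201\to1111\to2011\to2020.$$

The first row has one register for each of the $4M$ variable occurrences, grouped by variable. First require adjacent occurrences of the same variable to be equal. Then use $O(M^2)$ exchanges to group the registers by equation. Finally, test each group of four. The last row then contains no stars.

Conservative signs can exist only if the first row describes a solution, which proves (b). Conversely, a solution determines conservative signs. Its first row has $\eta$ ones, because the signs in each equation sum to zero. A solution and its negation thus give two fair sequences that satisfy (i) and (ii) and have average $\alpha$. Fairness and this average imply (iii), which proves (a). ∎

### C.3 Parameters and Gains

Take $w$, $R$ and $\eta$ from Lemma 4, and set

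$$\nu=\eta+1,\qquad L=w\nu(\nu+1),\qquad H=RL,\qquad T=\nu L,\qquad \beta=1-\frac1H,$$

$$\mu=\frac1{50T^3},\qquad \sigma=\frac\mu T,\qquad \lambda=\frac{\beta(1+\sigma)}4 .$$

Then $T=O(M^{12})$. We have $\beta^{t-1}\ge1/e$ for $t\le H$, while $\beta^T\le e^{-\nu/R}\le e^{-256M}$. Extend $\alpha$ to $T$ epochs by repeating its last row. Lemma 4(a) remains valid, since that row is binary with $\eta$ ones.

For a two-state arm, put $\rho=P^p_{1,1}-P^p_{0,1}$ and define its *gain*

$$g(\omega)=\frac{\beta}{1-\beta\rho}\Big(\omega(P^a_{1,1}-P^p_{1,1})+(1-\omega)(P^a_{0,1}-P^p_{0,1})\Big).$$

The expected next belief is $P^p_{0,1}+\rho\omega$, plus the expression in large parentheses if the arm is active. Solve this linear recursion with all arms kept passive after $T$. For any policy that meets the budget in expectation, we obtain

$$|J-J_0-G|\le NH\beta^T,\qquad G=\sum_i\sum_{t\le T}\beta^{t-1}\,\mathbb E\big[a^i_t\,(g_i(\omega^i_t)-\lambda)\big].\tag{4}$$

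Here $J_0$ is $\lambda B$ plus the infinite-horizon reward of never activating any arm. It does not depend on the policy.

### C.4 Clock Arms

**Lemma 5.** *Let $11\le Q\le H$, and let $b$ be a $Q$-periodic binary sequence with a single one per period. There is an arm that meets the conditions on arms in a basic instance and whose contribution $G(a)$ to (4) satisfies, for every action sequence $a$,*

$$G(a)\le G(b)-\mu\sum_{t\le T}\beta^{t-1}|a_t-b_t|+11H\beta^T.$$

*Proof.* Put

$$\rho=1-\frac1Q,\qquad \bar\rho=\frac{\rho^{Q-1}+\rho^Q}2,\qquad \Lambda=\beta\sum_{j=0}^{Q-1}\beta^j(\rho^j-\bar\rho),\qquad \kappa=\frac\lambda\Lambda .$$

Every term of the sum is positive. The bounds $\beta^j\ge1/e$, $\rho^Q\le1/e$ and $\bar\rho\le1/2$ give $\beta Q/21\le\Lambda\le\beta Q$. Hence $1/(4Q)\le\kappa\le11/Q\le1$.

Define the arm by

$$P^a_{0,1}=P^a_{1,1}=1,\qquad P^p_{0,1}=(1-\kappa)(1-\rho),\qquad P^p_{1,1}=P^p_{0,1}+\rho .$$

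At *age* $j\ge1$, meaning $j$ epochs after an activation, its belief is $1-\kappa+\kappa\rho^{j-1}$ regardless of observations. By Lemma 1, it has influence $\kappa Q\le11$. Its gain at age $j$ is $Y(1-\rho^j)$, where $Y=\beta\kappa/(1-\beta\rho)\le11$. Choose the initial age in $\{1,\dots,Q\}$ so that activating at age $Q$ produces $b$.

Consider the infinite-horizon problem in which an activation earns its gain minus $\lambda$. Let $W=\beta\kappa\bar\rho/(1-\beta)$ and $\psi(j)=\beta^j(W-Y\rho^j)$. Direct calculation gives

$$\psi(j+1)-\psi(j)=\beta^{j+1}\kappa(\rho^j-\bar\rho),\qquad W=Y-\lambda+\psi(Q),$$

where the second identity is equivalent to $\lambda=\kappa\Lambda$. So $\psi$ increases up to $Q$ and decreases afterwards.

It follows that the bounded function $V(j)=\beta^{-j}\max_{i\ge j}\psi(i)$ solves the Bellman equation. Indeed, the active action has value $\beta^{-j}\psi(j)$, and the passive action has value $\beta^{-j}\max_{i>j}\psi(i)$. Therefore $b$ is optimal. At every age $j\le Q$, the other action is worse by at least

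$$\tfrac12\beta\kappa\rho^{Q-1}(1-\rho)\ge\frac1{16eQ^2}\ge\mu H.$$

Extend $a$ by zeros, and suppose it first differs from $b$ at $t_0\le T$. Then it loses at least $\mu H\beta^{t_0-1}\ge\mu\sum_{t\le T}\beta^{t-1}|a_t-b_t|$ against the optimum. Truncating $b$ at $T$ loses at most $YH\beta^T$. ∎

### C.5 The Instance

**Clock arms.** Let $j(t)=\lfloor(t-1)/w\rfloor$. Call $t$ *open* if $j(t)$ is divisible by both $\nu$ and $\nu+1$. These are the first $w$ epochs of each row, and $\alpha_t=0$ at all other epochs.

Since $\nu$ is odd, $\nu+2$ is coprime to $\nu(\nu+1)$. There are only $\nu$ rows, so the open epochs up to $T$ are distinct modulo $w(\nu+2)$. Hence some $w(\nu+2)$-periodic function $f$ with values in $\{0,\frac12,1\}$ agrees with $\alpha$ on all open epochs. Put

$$c_t=n\,\mathbb 1\{\nu\nmid j(t)\}+n\,\mathbb 1\{\nu+1\nmid j(t)\}+n\,(1-f(t)).$$

The three summands take integer values in $[0,n]$ and have periods $w\nu$, $w(\nu+1)$ and $w(\nu+2)$. For each summand and each residue, include that many arms from Lemma 5. This uses at most $3nw(\nu+2)$ arms, and their target sequences sum to $c_t$.

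Each target is fair, since it has at least $\lfloor\nu(\nu+1)/(\nu+2)\rfloor=\nu-1=\eta$ ones per window.

**Filler arms.** Include $n_F=4nw(\nu+2)$ arms with $P^p_{s,1}=\frac14$ and $P^a_{s,1}=\frac14+(\lambda+\mu)/\beta$. For these arms, $g-\lambda=\mu$.

**Tape arms.** Include $n$ arms with $P^p_{s,1}=\frac14$, $P^a_{0,1}=\frac12$ and $P^a_{1,1}=\frac12+\sigma$. Filler and tape arms have initial belief $\frac14$. With the convention $a_0=0$, a tape arm satisfies

$$\frac{\beta\sigma}4a_{t-1}\le g(\omega_t)-\lambda\le\frac{\beta\sigma}4a_{t-1}+\sigma^2.\tag{5}$$

The budget is $k=n+n_F$. Then $N\le2k$, $k\le nT$ and $N\eta/L\le k/2$. With Lemma 1, this shows that the instance is basic. All its parameters are rationals of polynomial length.

Define $u^*_t=n\alpha_t+c_t-n$. This is zero at open epochs and lies in $[0,2n]$ elsewhere. Let

$$\Pi^*=n\sum_{t=2}^T\beta^{t-1}\min\{\alpha_{t-1},\alpha_t\},$$

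$$G^*=\sum_{\text{clock arms}}G(b)+\mu\sum_{t\le T}\beta^{t-1}(n_F-u_t^*)+\frac{\beta\sigma}4\Pi^*.$$

Finally, put $e_0=11NH\beta^T$ and $J^*=J_0+G^*-e_0$.

### C.6 Completeness and Soundness

**The formula is satisfiable.** Let the clock arms follow their targets. Let half of the tape arms follow each sequence from Lemma 4(a). Activate $n_F-u^*_t\ge n_F/2$ fillers in cyclic order.

This schedule is fair and has load exactly $k$. By (i) and (ii), exactly $n\min\{\alpha_{t-1},\alpha_t\}$ tape arms are active at both $t-1$ and $t$. So (5) gives $G\ge G^*$, and (4) gives $\mathrm{OPT}\ge J^*$.

**The formula is unsatisfiable.** Take any policy for the relaxed problem. At epoch $t$, define the following expected counts:

- $n_t$ is the number of active tape arms;
- $u_t$ is the number of passive fillers;
- $D_t$ is the number of clock arms that disagree with their targets.

Put $E_t=|n_t-n\alpha_t|$ and $U=\sum_{t\le T}\beta^{t-1}E_t$.

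*Step 1: departing from $\alpha$ is costly.* The budget constraint gives

$$\big|(n_t-n\alpha_t)-(u_t-u_t^*)\big|\le D_t .$$

At open epochs, $u_t-u^*_t\ge0$. At other epochs, $n_t-n\alpha_t\ge0$. In both cases $E_t\le u_t-u^*_t+D_t$. By Lemma 5, the clock and filler arms together contribute to $G$ at most their share of $G^*$, minus $\mu U$, plus $e_0$.

*Step 2: the bonus of the tape arms.* Let $\Pi$ be the expected number of pairs (tape arm, $t$) with the arm active at both $t-1$ and $t$, weighted by $\beta^{t-1}$. Let $F$ be the similarly weighted expected number of violations of (ii).

The expected number of tape arms active at both epochs is at most $\min\{n_{t-1},n_t\}$. It also equals half of the following quantity: $n_{t-1}+n_t$ minus the expected number of tape arms that switch. Use the second expression when $\alpha_{t-1}=\alpha_t=\frac12$, and the first otherwise. This gives

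$$\Pi\le\Pi^*+2U-F/2.\tag{6}$$

*Step 3: no tape arm conforms.* By Lemma 4(b), every tape arm violates (i), (ii) or (iii) within the first $H$ epochs. There the discount weights exceed $1/3$.

The expected number of arms violating (i) is at most $\sum_{t\le H}E_t\le3U$. The expected number violating (ii) is at most $3F$.

For (iii), fix a tight window within the first $H$ epochs. Every tape arm has at least $\eta$ activations in it, and their expected total is at most $n\eta+3U$. So in expectation at most $3U$ arms have more than $\eta$. There are at most $H\le T-1$ such windows. Adding the three bounds gives

$$n\le3F+3TU.\tag{7}$$

*Step 4: combining the bounds.* By Step 1 and (5)–(7),

$$G-G^*\le-\mu U+\frac{\beta\sigma}4\Big(2U+\frac{TU}2-\frac n6\Big)+\sigma^2nT+e_0\le-\frac{\sigma n}{55}+e_0 .$$

The second inequality uses $\sigma T=\mu\le1/400$ and $\beta\ge1/2$.

Since $\beta^T\le e^{-256M}$, $N\le2nT$ and $T=O(M^{12})$, we have $e_0=o(\sigma n)$ uniformly in $n$. For large $M$, (4) and $B\le nT^2$ therefore give

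$$J\le J^*-\frac{\sigma n}{55}+3e_0\le J^*-\frac{\sigma n}{100}\le J^*-\frac{B}{5000\,T^6}.$$

This proves Theorem 3. ∎

### C.7 Proof of Corollary 2

Part 1 follows from Theorem 3 with $n=2$.

For the other lower bounds, suppose a policy has gap at most $1/(15000\,T^6)$ on the constructed instance. A polynomial number of simulations estimates its reward to within $B/(30000\,T^6)$ with high probability. Comparing the estimate with $J^*$ then decides the formula.

For part 2, take $n$ to be a sufficiently large fixed power of $T$. A gap of $O(N^{-c})$ is then small enough, and the whole procedure takes time polynomial in $M$.

For the lower bound in part 3, take $n=2^{\lceil aM\rceil}$, with $a>0$ so small that the procedure would contradict rETH. Then $\log N=\Theta(M)$. Hence $T\le(\log N)^{13}$ for large $M$, and a gap of $o((\log N)^{-72})$ is $o(T^{-6})$.

For the upper bound in part 3, apply Theorem 1 with $m=\lceil\log N/\log\log N\rceil$, using $L/\eta\le T$ and $k\ge N/2$. ∎
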